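# Minimal Automata for LTL over Finite Traces, On the Fly: The First $k$ States in Space Polynomial in $|\varphi|+\log k$

Claude

*Autonomous unpublished manuscript*

## Abstract

On-the-fly synthesis for Linear Temporal Logic over finite traces (LTLf) explores a deterministic automaton that need not be minimal. Xiao et al. asked how to generate the minimal automaton on the fly. Enumerating $k$ of its states explicitly takes space $k\cdot2^{O(n)}$ for a formula of length $n$. We improve this exponentially in both parameters. With $\ell=n+\log k$, the first $k$ states in breadth-first order, with their transitions and entailments, can be output in work space $O(\ell^2\log\ell)$, however large the whole automaton is. They can also be computed by circuits of depth $O(\ell^2\log\ell)$ and size $2^{O(n)}k^{O(1)}$. Consequently, deciding whether the minimal automaton has at most $k$ states, with $k$ in binary, is PSPACE-complete. These results follow from a general theorem: with $k$ in unary, the first $k$ points of the orbit of a vector under integer matrices are computable in NC. The same holds for the first $k$ states of the minimal DFA of an unambiguous automaton. The bounds concern automaton construction only. Under a binary budget of $k$ states, we show that solving the synthesis game is EXPTIME-complete, and that deciding whether some winning strategy fits the budget is NEXPTIME-complete.

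## 1 Introduction

Reactive synthesis turns a temporal specification into a controller that satisfies it against every environment. For specifications in LTLf [13], the standard method builds a deterministic automaton and solves a reachability game on it [14]. The automaton can be doubly exponential in the formula, while the game is solved in time linear in the automaton. Construction is therefore regarded as the bottleneck.

There are two main ways to reduce its cost. Compositional tools keep their automata small by minimization, but finish the construction before solving the game [4, 12]. On-the-fly tools generate states as they are needed, but identify them only up to propositional equivalence [15, 25]. Xiao et al. [25] observe that their partial exploration sometimes produces more states than the entire minimal automaton has. The first question they leave open is how to generate the minimal automaton on the fly.

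With exponential memory, this can be done by running Brzozowski's construction lazily [9, 26]. A state is then a table of up to $2^n$ bits. To recognize whether a successor is new, one compares it with the tables already stored. The process looks inherently sequential, since each table is computed from an earlier one. This raises the following question: *can the minimal automaton be explored without storing its states?*

We show that it can. Number the states in breadth-first order. Given a formula of length $n$, a number $i$ and a letter, we compute the number of the successor of state $i$ in space nearly quadratic in $n+\log i$. No other state has to be supplied, and the size of the whole automaton plays no role.

The method is algebraic. Letters act linearly on the tables, so they also act linearly on polynomials in the table entries. On a set of $k$ tables, polynomials of degree $\lceil\log k\rceil$ express every function, and the functions they express form a space of dimension at most $k$. We reach this degree by repeated squaring. After each squaring we discard redundant monomials, using a Gram matrix that can be computed without enumerating the states. The states appear only at the end, as the eigenvectors of a multiplication operator.

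Our contributions are as follows.

- Breadth-first search of the orbit of a vector under integer matrices is in NC, when the number of points requested is in unary (Theorem 5.2).
- The first $k$ states of the minimal automaton of an LTLf formula can be generated in space $O(\ell^2\log\ell)$, where $\ell=n+\log k$. The same bound holds for parallel time with $2^{O(\ell)}$ work (Theorem 5.3).
- Comparing the size of the minimal automaton with a binary number is PSPACE-complete (Corollary 5.4). The method also applies to unambiguous and alternating automata, and to the verification of controllers (Corollaries 5.5 and 5.6).
- With a binary state budget, game solving and exploration that stops at accepting transitions are EXPTIME-complete. The existence of a winning strategy within the budget is NEXPTIME-complete (Theorem 6.1).

Thus, measured against the number of states, construction is the easiest of these tasks. We do not lower the worst-case complexity of synthesis, and we make no claim about practical performance.

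**Origin of the Ideas.** The tables come from Brzozowski's construction [9], applied to LTLf by Zhu et al. [26]. Sums of squares and Gram matrices were used for parallel algorithms on weighted automata by Tzeng [24] and by Kiefer, Marušić and Worrell [19]. Müller-Olm and Seidl [22] lift linear dynamics to monomials. The halving argument in Lemma 4.1 is standard for witness sets [20]. Recovering points from moments and multiplication matrices is classical [2, 18]. What is new, to our knowledge, is the combination of degree doubling with reduction, and its use to perform reachability search in polylogarithmic depth.

## 2 Preliminaries

Logarithms are binary. Words over an ordered alphabet are compared first by length and then lexicographically.

### 2.1 LTLf and Synthesis

LTLf formulas are given by
$$\varphi::=\mathit{tt}\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\varphi .$$
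They have the usual semantics on nonempty finite traces [13], with $\bigcirc$ the strong next. We use the standard abbreviations, including $\mathcal F\varphi=\mathit{tt}\,\mathcal U\,\varphi$ and $\mathit{Last}=\neg\bigcirc\mathit{tt}$. For a formula $\varphi$, we write $n$ for its length, $\mathcal P$ for its atoms, and $\Sigma=2^{\mathcal P}$ for its alphabet, ordered lexicographically.

A specification partitions $\mathcal P$ into inputs $\mathcal X$ and outputs $\mathcal Y$. In each round the system sets the outputs, and then the environment sets the inputs. A system strategy is *winning* if every infinite trace it produces has a prefix satisfying $\varphi$. The specification is *realizable* if a winning strategy exists.

### 2.2 Transition-Based DFA

A transition-based DFA (TDFA) is a complete deterministic automaton with a set of accepting transitions. It accepts a nonempty word if the last transition of the run is accepting. For $w\in\Sigma^*$, let
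$$\mathrm{res}(w)=\{\rho\in\Sigma^+\mid w\rho\models\varphi\}.$$
The TDFA $\mathcal M_\varphi$ has these residuals as states and starts in $\mathrm{res}(\epsilon)$. On a letter $\sigma$ it moves from $\mathrm{res}(w)$ to $\mathrm{res}(w\sigma)$, and this transition is accepting iff $\sigma\in\mathrm{res}(w)$. Words that reach the same state of any TDFA for $\varphi$ have the same residual, so $\mathcal M_\varphi$ is the minimal TDFA. We write $|\mathcal M_\varphi|$ for its number of states. One state *entails* another if it is contained in it.

In any deterministic automaton, finite or infinite, the *access word* of a reachable state is the least word that reaches it. We number the reachable states by their access words $w_1<w_2<\cdots$. This is the order in which breadth-first search discovers them.

**Definition 2.1 (Segment).** The *$k$-segment* of a complete deterministic automaton lists its first $k$ states, or all of them if there are fewer. For each listed state it gives the access word and the number of the successor on every letter.

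Access words are closed under prefixes. Hence every nonempty access word that is at most $w_i\sigma$ has the form $w_j\tau$ with $j\le i$. It follows that all numbers in the $k$-segment are at most $k|\Sigma|+1$.

### 2.3 Parallel Time and Space

A function is computable *in depth $T(s)$* if it has logspace-uniform Boolean circuits of fan-in two, polynomial size and depth $T(s)$ on inputs of length $s$. NC corresponds to polylogarithmic depth. For the bounds used here, depth $T$ implies work space $O(T)$ [7]. The read-only input and the write-only output do not count as work space.

A rational matrix is stored as an integer matrix with a common denominator, not necessarily in lowest terms. The following are computable in depth $O(\log^2s)$ [6, 8, 11, 23]:

- integer arithmetic including division, and sums, Kronecker products and iterated products of matrices;
- determinants, adjugates, ranks and solutions of linear equations, over $\mathbb Q$ and over $\mathbb F_p$ for polynomially bounded primes $p$;
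- sorting, and reachability and distances in directed graphs.

The access words of an explicit finite automaton are computable in the same depth: follow, at each state, the least letter that decreases the distance to the target.

For matrices $(Y_\sigma)_{\sigma\in\Sigma}$ and $w=\sigma_1\cdots\sigma_r$, write $Y_w=Y_{\sigma_1}\cdots Y_{\sigma_r}$. We include a proof of the following known fact [19, 24].

**Lemma 2.2.** *Given a row vector $y\in\mathbb Q^q$ and matrices $Y_\sigma\in\mathbb Q^{q\times q}$, the Gram matrix*
$$G=\sum_{|w|<q}(yY_w)^{\mathsf T}(yY_w)$$
*is computable in depth $O(\log^2s)$. A column vector $c$ satisfies $Gc=0$ iff $yY_wc=0$ for all $w\in\Sigma^*$. Equivalently, the rows of $G$ span the same space as the vectors $yY_w$.*

*Proof.* Written as a row of length $q^2$, the matrix $G$ equals
$$(y\otimes y)\sum_{i<q}\Big(\sum_{\sigma}Y_\sigma\otimes Y_\sigma\Big)^i.$$
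This gives the depth bound.

Since $c^{\mathsf T}Gc=\sum_{|w|<q}(yY_wc)^2$, we have $Gc=0$ iff $yY_wc=0$ for all $|w|<q$. If $y=0$, we are done. Otherwise the spaces $\mathrm{span}\{yY_w\mid|w|\le i\}$ start at dimension one and grow strictly until they stabilize. So the words shorter than $q$ already give the whole span. ∎

## 3 Automata Construction

We first present the automata of interest as orbits under linear maps.

**Definition 3.1 (Linear System).** A *linear system* $\mathcal L=(v,(A_\sigma)_{\sigma\in\Sigma})$ consists of a row vector $v\in\mathbb Z^N$ and matrices $A_\sigma\in\mathbb Q^{N\times N}$ such that every $v_w=vA_w$ is an integer vector.

- Its *orbit* is $O=\{v_w\mid w\in\Sigma^*\}$.
- Its *orbit automaton* has state set $O$, initial state $v$, and transitions $x\xrightarrow{\sigma}xA_\sigma$.
- It is *Boolean* if every two distinct points of $O$ are separated by a linear form that takes only the values $0$ and $1$ on $O$.

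The orbit may be infinite. Integrality and the Boolean property are promises on the input, and our algorithms need not know the separating forms. Integrality is automatic for integer matrices. If $\mathcal L$ has a description of length at most $s$, then
$$\|v_w\|_\infty\le 2^s(s2^s)^{|w|}\le2^{2s(|w|+1)}.\tag{1}$$

**Lemma 3.2.** *From an LTLf formula $\varphi$ one can compute, by uniform circuits of size $2^{O(n)}$ and depth $O(n^2)$, a Boolean linear system such that $v_w=v_{w'}$ iff $\mathrm{res}(w)=\mathrm{res}(w')$. Entailment is the coordinatewise order, and acceptance of a transition is given by a coordinate of its source.*

*Proof.* The *type* $\mathrm{tp}(\rho)$ of a nonempty trace is the set of subformulas of $\varphi$ that it satisfies. For a letter $\sigma$ and a set $t$ of subformulas, define the set $\sigma\circ t$ bottom-up:

- atoms are read from $\sigma$, and Boolean connectives are evaluated as usual;
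- $\bigcirc\psi\in\sigma\circ t$ iff $\psi\in t$;
- $\psi_1\mathcal U\psi_2\in\sigma\circ t$ iff $\psi_2\in\sigma\circ t$, or both $\psi_1\in\sigma\circ t$ and $\psi_1\mathcal U\psi_2\in t$.

Structural induction gives $\mathrm{tp}(\sigma\rho)=\sigma\circ\mathrm{tp}(\rho)$. The set $\Theta$ of all types is therefore the closure of $\{\mathrm{tp}(\sigma)\mid\sigma\in\Sigma\}$ under these maps. It is computed by reachability in a graph with at most $2^n$ vertices.

Index the coordinates by $\Theta$. Define 0/1 entries by $v[t]=1$ iff $\varphi\in t$, and $A_\sigma[t',t]=1$ iff $t'=\sigma\circ t$. Then $v_{w\sigma}[t]=v_w[\sigma\circ t]$. By induction on $w$, the vector $v_w$ has 0/1 entries and
$$v_w[\mathrm{tp}(\rho)]=1\iff w\rho\models\varphi.$$
This proves the claims on equality and entailment. The coordinates are separating forms, and the transition on $\sigma$ is accepting iff $v_w[\mathrm{tp}(\sigma)]=1$. ∎

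A nondeterministic automaton is *unambiguous* if each word has at most one accepting run. Several initial states are allowed.

**Lemma 3.3.** *From an unambiguous automaton for a language $L$ one can compute, in depth $O(\log^2s)$, a Boolean linear system such that $v_w=v_{w'}$ iff $w^{-1}L=w'^{-1}L$.*

*Proof.* Let $\alpha$, $U_\sigma$ and $\eta$ be the initial row, the transition matrices and the final column. By unambiguity, $\alpha U_w\eta$ is $1$ if $w\in L$ and $0$ otherwise.

Apply Lemma 2.2 to $\eta^{\mathsf T}$ and the matrices $U_\sigma^{\mathsf T}$. We obtain a symmetric integer matrix $C$ whose column space is $\mathrm{span}\{U_u\eta\mid u\in\Sigma^*\}$. This space is invariant under each $U_\sigma$, so we can solve $U_\sigma C=CA_\sigma$ for $A_\sigma$. Put $v=\alpha C$. Then $v_w=\alpha U_wC$ is an integer vector.

Moreover, $v_w=v_{w'}$ iff $\alpha U_wU_u\eta=\alpha U_{w'}U_u\eta$ for all $u$, which says that the residuals agree. Finally, for each $u$ choose $c_u$ with $Cc_u=U_u\eta$. The form $x\mapsto xc_u$ takes the value $\alpha U_{wu}\eta\in\{0,1\}$ at $v_w$, and these forms separate the orbit. ∎

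To explore only part of an orbit, we restrict the words that are read. A *guide* is a partial deterministic automaton $\Gamma$ over $\Sigma$. Let $e_g$ be the unit row of its state $g$, let $g_0$ be its initial state, and let $P_\sigma$ be its transition matrices. Define
$$\Gamma\otimes\mathcal L=\big(e_{g_0}\otimes(1,v),\ (P_\sigma\otimes\mathrm{diag}(1,A_\sigma))_{\sigma\in\Sigma}\big).$$

**Lemma 3.4.** *In $\Gamma\otimes\mathcal L$, a word $w$ reaches $e_g\otimes(1,v_w)$ if it leads $\Gamma$ to $g$. It reaches $0$ if $\Gamma$ has no run on it. If $\mathcal L$ is Boolean, then so is $\Gamma\otimes\mathcal L$.*

*Proof.* The first two claims follow by induction on $w$. View each vector as a sequence of blocks indexed by the states of $\Gamma$. The first coordinate of block $g$ is a 0/1 form that separates the points with guide state $g$ from all others. Two points with the same guide state $g$ are separated by applying a 0/1 form of $\mathcal L$ to the remaining coordinates of block $g$. This form is zero on the points outside that block. ∎

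## 4 Polynomials on an Orbit

Fix a linear system with orbit $O$ and description length at most $s$. Let $V_d$ be the space of functions $O\to\mathbb Q$ given by polynomials of degree at most $d$ in the coordinates. Clearly $\dim V_d\le|O|$.

### 4.1 What Degree Is Needed

**Lemma 4.1.** *For every linear system, $\dim V_d\ge\min(|O|,d+1)$. For a Boolean system, $\dim V_d\ge\min(|O|,2^d)$.*

*Proof.* Let $Z\subseteq O$ be nonempty, with $|Z|\le d+1$ in the first case and $|Z|\le2^d$ in the second. We claim that some function in $V_d$ is nonzero at exactly one point of $Z$.

In the first case, fix $a\in Z$. For each other point $b\in Z$, choose a coordinate $j$ with $a_j\ne b_j$. The product of the factors $x_j-b_j$ has the required property.

In the second case, repeat the following while at least two points remain. Choose a 0/1 form $\lambda$ that is not constant on them. One of $\lambda$ and $1-\lambda$ equals $1$ on a nonempty subset containing at most half of them. Record that factor and keep that subset. After at most $d$ steps one point remains, and we take the product of the recorded factors.

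Now start with a set $Z$ of the size stated in the lemma. Apply the claim, remove the isolated point, and repeat. The resulting functions have a triangular evaluation matrix on $Z$ with nonzero diagonal. They are therefore independent. ∎

### 4.2 How to Compute a Basis

**Definition 4.2 (Presentation).** A *presentation of degree $d$* consists of a row $y=(y_1,\dots,y_q)$ of monomials of degree at most $d$ and rational matrices $Y_\sigma$, such that:

- $y_1=1$, and the functions $y_1,\dots,y_q$ span $V_d$;
- $y(xA_\sigma)=y(x)Y_\sigma$ for all $x\in O$ and $\sigma\in\Sigma$.

Its *length* is $|y|=q$. It is *reduced* if the $y_j$ form a basis of $V_d$. Only $y(v)$ and the matrices are stored.

The row $(1,x_1,\dots,x_N)$ with the matrices $\mathrm{diag}(1,A_\sigma)$ is a presentation of degree one.

If $(y,Y)$ is a presentation of degree $d$, then its *square* $(y\otimes y,(Y_\sigma\otimes Y_\sigma)_\sigma)$ is a presentation of degree $2d$. Indeed, a monomial of degree at most $2d$ is a product of two monomials of degree at most $d$. On $O$, each of these is a linear combination of the $y_j$.

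**Lemma 4.3.** *There is a procedure* `reduce`*, of depth $O(\log^2)$ in its input length, that takes a presentation $(y,Y)$ of degree $d$ and length $q$ and returns:*

1. *a reduced presentation $(z,B)$ of degree $d$, where $z$ consists of those $y_j$ that are not in the span of $y_1,\dots,y_{j-1}$ on $O$;*
2. *a matrix $E$ with $y(x)=z(x)E$ for all $x\in O$.*

*The output length is bounded by a fixed polynomial in $s$, $q$ and $d$, regardless of how the $Y_\sigma$ were written.*

*Proof.* By Lemma 2.2 we can compute
$$G=\sum_{|w|<q}y(v_w)^{\mathsf T}y(v_w),\qquad G_\sigma=GY_\sigma=\sum_{|w|<q}y(v_w)^{\mathsf T}y(v_{w\sigma}).$$
These are integer matrices, so we remove their stored denominators by exact division. By (1), their entries have $O(sqd)$ bits.

By Lemma 2.2, the columns of $G$ satisfy exactly the same linear relations as the functions $y_j$ on $O$. Let $J$ be the set of indices whose column is not in the span of the earlier columns. We find $J$ by computing the ranks of all initial sets of columns in parallel. Then $1\in J$, and $z=(y_j)_{j\in J}$ is a basis of $V_d$.

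The submatrix $G[J,J]$ is positive definite. To see this, let $c$ be supported on $J$ with $c^{\mathsf T}Gc=0$. Then $\sum_jc_jy_j$ vanishes on $O$, so $c=0$.

There is a unique $E$ with $y=zE$ on $O$. Since $y(xA_\sigma)=z(x)EY_\sigma$, there are also unique matrices $B_\sigma$ with $z(xA_\sigma)=z(x)B_\sigma$. Substituting into the two sums gives
$$E=G[J,J]^{-1}G[J,*],\qquad B_\sigma=G[J,J]^{-1}G_\sigma[J,J].$$
We write the inverse as the adjugate over the determinant. The output is thus obtained from $y(v)$, $G$ and the $G_\sigma$ alone, which gives the length bound. ∎

The last sentence of the lemma allows us to iterate squaring and reduction without growth of the coefficients beyond a fixed polynomial.

### 4.3 How to Recover the States

**Lemma 4.4.** *Suppose that $O$ is finite, and that $(z,B)$ is a reduced presentation of degree $d$ and length $m=|O|$, as returned by* `reduce`*. There is a procedure* `extract` *that computes an automaton isomorphic to the orbit automaton, in size $(smd)^{O(1)}$ and depth $O(\log^2(smd))$.*

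*Proof.* Here $V_d$ contains every function on $O$. In particular, the $m$ rows $z(x)$, for $x\in O$, are linearly independent.

Apply `reduce` to the square of $(z,B)$. Since $z_1=1$, the first $m$ entries of $z\otimes z$ are $z$ itself, so the selected basis is again $z$. The returned matrix $E$ splits into blocks $H_1,\dots,H_m$ with
$$z_j(x)\,z(x)=z(x)H_j\qquad(x\in O).$$

Every point of $O$ has an access word shorter than $m$. Hence $|z_j(x)|\le2^{2smd}$ by (1). Put
$$\beta=2^{2smd+2},\qquad h(x)=\sum_{j=1}^m\beta^jz_j(x),\qquad H=\sum_{j=1}^m\beta^jH_j.$$
The rows $z(x)$ are distinct, and corresponding entries differ by less than $\beta$. So $h$ is injective on $O$. Furthermore,
$$z(x)H=h(x)\,z(x).$$
The characteristic polynomial of $H$ is therefore $\prod_{x\in O}(t-h(x))$.

Let $\Delta$ be a common denominator of $H$ and all the $B_\sigma$. Call a prime $p$ *good* if $p\nmid\Delta$ and $H\bmod p$ has $m$ distinct eigenvalues in $\mathbb F_p$. A prime is good exactly when it does not divide
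$$\Delta\prod_{x\ne x'}\big(h(x)-h(x')\big).$$
This is a nonzero integer with polynomially many bits, so some polynomially bounded prime is good. We find one by evaluating $\det(H-\lambda I)\bmod p$ in parallel, for all such $p$ not dividing $\Delta$ and all $\lambda\in\mathbb F_p$.

Modulo a good prime, every left eigenspace of $H$ is one-dimensional. The eigenspace of $h(x)$ contains $z(x)\bmod p$, whose first coordinate is $1$. For each eigenvalue $\lambda$, solve
$$u(H-\lambda I)=0,\qquad u_1=1.$$
The solutions are exactly the $m$ distinct vectors $z(x)\bmod p$. Take them as states, start at $z(v)\bmod p$, and let $\sigma$ send $u$ to $uB_\sigma\bmod p$. The map $x\mapsto z(x)\bmod p$ is the required isomorphism. ∎

## 5 On-the-fly Generation

### 5.1 Approach Overview

Given a bound $K$, we square and reduce presentations until the degree is large enough for Lemma 4.1. If a basis ever has more than $K$ elements, the orbit has more than $K$ points. Otherwise the final basis has exactly one element per point, and we extract the automaton.

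This handles small orbits. To obtain a segment of a large or infinite orbit, we cut off all words beyond length $D$. Let $\Gamma_D$ be the guide with states $0,\dots,D$ and initial state $0$, which moves from $i$ to $i+1$ on every letter when $i<D$. For a suitable $D$, the orbit of $\Gamma_D\otimes\mathcal L$ is small and covers the segment. We try all candidates for $D$ in parallel.

### 5.2 Algorithm

Put $d^*(K)=\lceil\log(K+1)\rceil$ for Boolean systems and $d^*(K)=K$ in general.

**Algorithm 1:** `smallOrbit`$(\mathcal L,K)$

1. Set $d:=1$, and obtain $(z,B)$ by applying `reduce` to the presentation of degree one.
2. While $|z|\le K$ and $d<d^*(K)$, replace $(z,B)$ by the reduction of its square and set $d:=2d$.
3. If $|z|>K$, return *Large*.
4. Return `extract`$(z,B)$.

**Algorithm 2:** `segment`$(\mathcal L,k)$

1. Set $k':=k|\Sigma|+1$ and $K:=(k'+1)(k'|\Sigma|+1)+1$.
2. For $D=0,\dots,k'$ in parallel, run `smallOrbit`$(\Gamma_D\otimes\mathcal L,K)$.
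3. Take the largest $D$ for which an automaton is returned. Compute its access words, and keep those of length at most $D$.
4. Compute $v_w$ for each of these words, and keep the least word for each vector. Sort the remaining words as $w_1<w_2<\cdots$.
5. For each $w_i$ with $i\le k$, output $w_i$ and, for each $\sigma$, the index $j$ with $v_{w_i\sigma}=v_{w_j}$.

### 5.3 Theoretical Analysis of the Algorithm

In the next two statements, $s$ is the input length, with $K$ or $k$ written in unary.

**Lemma 5.1.** *Algorithm 1 returns* Large *if $|O|>K$, and otherwise returns the orbit automaton up to isomorphism. It has depth $O(\log^3s)$, and depth $O(\log^2s\log\log s)$ on Boolean systems.*

*Proof.* Throughout the algorithm, $|z|=\dim V_d\le|O|$. So the answer *Large* is correct whenever it is given.

If Step 4 is reached, then $d\ge d^*(K)$. Lemma 4.1 gives
$$\min(|O|,K+1)\le|z|\le K.$$
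Hence $|z|=|O|\le K$, and Lemma 4.4 applies.

Every call to `reduce`, including the one inside `extract`, has length at most $\max(N+1,K^2)$ and degree at most $4K$. By Lemma 4.3, one polynomial in $s$ bounds the data in all rounds. Each round therefore has polynomial size and depth $O(\log^2s)$. There are $O(1+\log d^*(K))$ rounds. ∎

**Theorem 5.2.** *The $k$-segment of the orbit automaton of a linear system is computable in depth $O(\log^3s)$, with $k$ in unary. For Boolean systems it is computable in depth $O(\log^2s\log\log s)$.*

*Proof.* Let $O_D=\{v_w\mid|w|\le D\}$. Each $O_D$ is an initial part of the breadth-first order, and these sets grow strictly until they equal $O$.

We first find $D_0\le k'$ such that $O_{D_0}$ contains the first $\min(k',|O|)$ points and has size at most $k'|\Sigma|+1$. If $|O|<k'$, take $D_0=k'$. Otherwise take the least $D_0$ with $|O_{D_0}|\ge k'$. Then $1\le D_0<k'$, and
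$$|O_{D_0}|\le1+|\Sigma|\,|O_{D_0-1}|\le1+k'|\Sigma|.$$

By Lemma 3.4, the orbit of $\Gamma_{D_0}\otimes\mathcal L$ has at most $(D_0+1)|O_{D_0}|+1\le K$ points. So Step 3 selects some $D\ge D_0$.

Let $x\in O_D$ have access word $w$. Then $w$ is also the access word of $e_{|w|}\otimes(1,x)$ in $\Gamma_D\otimes\mathcal L$. Conversely, every word kept in Step 3 reaches a point of $O_D$. Step 4 therefore lists exactly the access words of $O_D$, in order. Successors of the first $k$ points have numbers at most $k'$, so Step 5 finds them all.

The guided systems have polynomial size, and they are Boolean if $\mathcal L$ is. Lemma 5.1 bounds the depth of Step 2. The other steps have depth $O(\log^2s)$. ∎

**Theorem 5.3.** *Let $\varphi$ be an LTLf formula of length $n$, let $k\ge1$ be given in binary, and put $\ell=n+\lceil\log(k+1)\rceil$. The $k$-segment of $\mathcal M_\varphi$, its accepting transitions, and the entailments among its states can be computed*

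1. *by uniform circuits of size $2^{O(\ell)}$ and depth $O(\ell^2\log\ell)$;*
2. *by a deterministic machine with work space $O(\ell^2\log\ell)$.*

*Proof.* Apply Theorem 5.2 to the Boolean system of Lemma 3.2. Together with $k$ in unary, this system has length $s=2^{O(\ell)}$. From the access words compute the vectors $v_{w_i}$, which give acceptance and entailment. This proves the first claim. The circuits are constructible in space $O(\ell)$, so the simulation of depth by space [7] gives the second. ∎

The two bounds refer to different implementations. The space-efficient one recomputes intermediate values and may take time $2^{O(\ell^2\log\ell)}$.

Taking $k=i$ and discarding the rest of the output gives the successor of state $i$ from its number alone. Doubling $k$ until the segment has fewer than $k$ states gives the entire automaton, with $\ell=O(n+\log|\mathcal M_\varphi|)$. A halting deterministic machine with work space $S$ outputs at most $n^{O(1)}2^{O(S)}$ symbols. So the dependence on $\log|\mathcal M_\varphi|$ is optimal up to a polynomial.

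**Corollary 5.4.** *Deciding whether $|\mathcal M_\varphi|\le k$, for $k$ in binary, is PSPACE-complete.*

*Proof.* For membership, count the states in the $(k+1)$-segment.

For hardness, recall that LTLf satisfiability is PSPACE-complete [13]. If $\psi$ is unsatisfiable, then $\mathcal M_{\bigcirc\psi}$ has one state. Otherwise its initial state differs from its successors, because their shortest words have different lengths. ∎

**Corollary 5.5.** *The $k$-segment of the minimal complete DFA, with its accepting states, is computable*

1. *in depth $O(\log^2s\log\log s)$ from an unambiguous automaton and $k$ in unary;*
2. *in space polynomial in the input length from an alternating word automaton and $k$ in binary.*

*Proof.* For the first claim, combine Lemma 3.3 with Theorem 5.2 and test the access words for acceptance.

The reverse language of an alternating automaton with $r$ states has a DFA with $2^r$ states, whose transitions are obtained by evaluating the transition formulas [10]. Reversing this DFA gives an unambiguous automaton. The second claim follows by applying the first and simulating depth by space. ∎

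Checking whether a finite-state controller with infinite executions wins an LTLf specification is EXPSPACE-complete [5]. Our method bounds the cost by the part of the minimal automaton that the controller reaches.

**Corollary 5.6.** *Suppose that a Moore machine has $c$ states, and that the prefixes of its infinite executions reach $K$ states of $\mathcal M_\varphi$. Whether it is winning can be decided in space $O(\ell^2\log\ell)$, where $\ell=n+\lceil\log(cK+1)\rceil$. The value of $K$ need not be known.*

*Proof.* View the machine as a guide that permits exactly the letters agreeing with its current output. Its product with the system of Lemma 3.2 is Boolean and has at most $cK+1$ points. Generate the whole orbit by Theorem 5.2, doubling $k$, and remove the zero vector. The machine is winning iff the initial point has no infinite path of non-accepting transitions. This is decided by reachability tests within the same space. ∎

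## 6 Limits for Synthesis

The construction above is breadth-first and continues past accepting transitions. A synthesis procedure also solves the game, stops plays at acceptance, and chooses where to search. Each of these tasks is harder, unless PSPACE = EXPTIME. The reductions use standard encodings.

As in [25], a play ends with its first accepting transition. It *visits* the sources of its transitions.

**Theorem 6.1.** *Let $k$ be given in binary.*

1. *Realizability is EXPTIME-complete on inputs $(\varphi,\mathcal X,\mathcal Y,k)$ with $|\mathcal M_\varphi|\le k$.*
2. *Deciding whether at most $k$ states of $\mathcal M_\varphi$ are reachable through non-accepting transitions is EXPTIME-complete.*
3. *Deciding whether the system has a winning strategy whose plays together visit at most $k$ states of $\mathcal M_\varphi$ is NEXPTIME-complete. Hardness holds even if all negative instances are unrealizable.*

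*Proof.* For the upper bounds, represent states by the vectors of Lemma 3.2. In the first two cases, explore up to $k+1$ states explicitly, and in the first case solve the resulting game. In the third case, guess at most $k$ vectors including the initial one. Then check that the system can force acceptance while visiting only these.

For an atom $p$, write $\hat p=\mathcal F(\mathit{Last}\wedge p)$ for its value in the last letter. If $\theta$ is a Boolean formula over atoms and hatted atoms, then $\mathcal F\theta$ says that some letter is related by $\theta$ to the last one.

*(1)* Take an alternating polynomial-space machine with binary branching. These machines decide exactly EXPTIME [10]. Let the outputs $\bar y$ encode a configuration, and let $x$ be the only input. A Boolean formula $\mathit{Step}(\bar y,x,\bar y')$ of polynomial length says that $\bar y'$ is a successor of $\bar y$, and is the one selected by $x$ if $\bar y$ is universal. With $\mathit{Init}$ and $\mathit{Acc}$ describing the initial and accepting configurations, put
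$$\varphi=\mathit{Init}(\bar y)\wedge\big(\mathit{Step}(\bar y,x,\bigcirc\bar y)\ \mathcal U\ \mathit{Acc}(\bar y)\big).$$
This is realizable iff the machine accepts. The residual of a nonempty word is $\emptyset$, or $\Sigma^+$, or a language determined by its last letter. So we may take $k=|\Sigma|+3$.

*(2)* Take the $2^m\times2^m$ tableau of a deterministic exponential-time computation. Its first row is given by the input. Every later cell is a fixed function of the three cells above it, with a border symbol for missing neighbors. We may assume that the machine accepts iff the final cell contains a designated symbol.

Let a letter encode a row, a column and a symbol. Let $c_0\cdots c_{k-1}$ list the cells row by row, where $k=4^m$. Write a formula $\mathit{Ok}$ stating the following about the last letter.

- Its address is zero if the trace has length one. Otherwise it is the previous address plus one, without overflow.
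- In the first row, its symbol agrees with the input. In a later row, its symbol follows from the letters whose addresses lie above it.
- If it has the final address, its symbol is the designated one.

Address comparisons are Boolean formulas of polynomial length. Only a constant number of lookups $\mathcal F\theta$ are needed, so $\mathit{Ok}$ has polynomial length.

Put $\varphi=\neg\mathit{Ok}$. A word uses only non-accepting transitions iff all its nonempty prefixes satisfy $\mathit{Ok}$. By induction, these words are the prefixes of $c_0\cdots c_{k-1}$ if the machine accepts, and the prefixes of $c_0\cdots c_{k-2}$ otherwise. They reach distinct states, since a repeated state would give arbitrarily long such words. The number of states reached is thus $k+1$ or $k$, respectively.

*(3)* The following problem is NEXPTIME-complete [3]. Given a Boolean formula $Q$, is there a function $f:\{0,1\}^m\to\{0,1\}$ such that
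$$Q\big(b,a_1,a_2,a_3,f(a_1),f(a_2),f(a_3)\big)$$
holds for all bit vectors $b$ and all $a_1,a_2,a_3\in\{0,1\}^m$?

Let the inputs be $b,a_1,a_2,a_3$. Let the outputs be an $m$-bit counter $c$ and a bit $y$. A formula $\mathit{Count}$ of polynomial length says that $c$ runs through $0,\dots,2^m-1$ and that the trace ends there. Put $k=2^m$ and
$$\varphi=\mathit{Count}\wedge Q(\hat b,\hat a_1,\hat a_2,\hat a_3,t_1,t_2,t_3),\qquad t_j=\mathcal F(y\wedge c=\hat a_j).$$

If $f$ exists, the system counts and outputs $y=f(c)$. It wins in round $k$. Inputs occur in $\varphi$ only under hats, so $\mathrm{res}(w)$ depends only on the outputs in $w$. The plays therefore visit at most $k$ states.

Conversely, suppose that the system has any winning strategy. Fix the inputs of the first $k-1$ rounds to zero. Since the system moves first, this fixes its outputs in all $k$ rounds. Only traces of length $k$ can satisfy $\varphi$, so every choice of the last input must complete a model. The counter is then correct, and the values of $y$ define the required function $f$. ∎

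The third item bears on the second question of [25], which asks for cheap and effective search heuristics. For a realizable specification, let $k^*$ be the least number of states visited by the plays of a winning strategy.

**Corollary 6.2.** *Unless EXPTIME = NEXPTIME, no correct realizability algorithm runs in time $2^{n^{O(1)}}(k^*)^{O(1)}$ on all realizable specifications.*

*Proof.* Run such an algorithm on the instances from Theorem 6.1(3), with its time bound evaluated at $k^*=2^m$. Accept iff it reports realizability within that time. This decides a NEXPTIME-complete problem in exponential time. ∎

## 7 Related Work

**Automata Construction for LTLf.** The closest earlier work is that of Zhu et al. [26], who obtain the minimal DFA by reversing and determinizing a singly exponential automaton. Running their explicit construction for $k$ states takes space $k\cdot2^{O(n)}$, and puts the problem of Corollary 5.4 in EXPTIME. We know of no better earlier bound. Ehlers and Khalimov [17] build the residual automaton for infinite words by comparing each candidate with the stored states. Recent on-the-fly LTLf constructions continue to use propositional equivalence [1, 15], and Li et al. [21] combine on-the-fly search with composition.

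**Weighted Automata and Invariants.** Equivalence and minimization of weighted word automata over $\mathbb Q$ are in NC [19, 24]. These algorithms compute the linear span of an orbit, which in general does not determine the orbit or its size. Lifting directly to all monomials of degree $d$, as in [22], takes dimension $\binom{N+d}{d}$. Reducing after each doubling keeps the dimension polynomial. The extraction step is a finite-field version of the eigenvector method [2, 18].

**Small Strategies.** Ehlers [16] studies the hardness of finding and approximating small strategies in explicit games. Theorem 6.1(3) is a succinct counterpart for the states of the minimal TDFA.

## 8 Concluding Remarks

The first $k$ states of the minimal automaton of an LTLf formula, in breadth-first order, can be generated in space nearly quadratic in $|\varphi|+\log k$. The proof uses the linear action of letters on states, and so extends to unambiguous automata and matrix orbits. Theorem 6.1 shows that a similar bound for the rest of on-the-fly synthesis would imply PSPACE = EXPTIME.

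Two questions remain. First, can the factor $\log\ell$ be removed? This would match the quadratic space that Savitch's theorem gives for LTLf satisfiability. Second, can one sequential algorithm achieve both space $\ell^{O(1)}$ and time $2^{O(\ell)}$?
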